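\documentclass[11pt]{article}
\usepackage{bm,amsmath,amssymb,amsthm,algorithm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\tE{\widetilde{\mathbb{E}}}
\def\calD{\mathcal{D}}
\def\eps{\epsilon}
\def\bt{\bm{\theta}}
\def\tp{\hat{\bm{\theta}}_p}
\def\trtr{\mathring{\bm{\theta}}_r}
\def\tunl{\hat{\bm{\theta}}_r^{(\textup{unl})}}
\def\tloc{\hat{\bm{\theta}}_r^{(\textup{loc})}}
\def\bs{\bm{s}}
\def\bg{\bm{g}}
\def\bv{\bm{v}}
\def\bx{\bm{x}}
\def\by{\bm{y}}
\def\bw{\bm{w}}
\def\bc{\bm{c}}
\def\be{\bm{e}}
\def\bgam{\bm{\gamma}}

\title{Minimax optimal machine unlearning for arbitrary convex losses}
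\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
A model is to be corrected for the removal of a fraction $\omega_f$ of its training data, using the pre-trained parameter, the removed records, and only $n$ of the remaining ones. Xie, Zhang and Li (2026) found the minimax rate of this problem for squared loss, and left non-smooth and nonparametric problems open. We determine the rate, up to universal constants, over all convex Lipschitz losses, in every dimension $p\geq2$ and without distributional assumptions. With unit Lipschitz constant and ridge parameter, and smoothness $\beta\in[1,\infty]$, the squared error added to that of retraining is
\[
\min\Big\{\omega_f^2,\ \frac{\beta\omega_f^2}{n},\ \Big(\frac{\omega_f^2\sqrt p}{n}\Big)^{2/3},\ \frac1n\Big\}.
\]
The third term is a new cube-root regime. It implies that, for non-smooth losses, a vanishing fraction of $N$ records can replace retraining after $N_f\gg\sqrt N$ deletions if and only if $N_f\ll N^{3/4}p^{-1/4}$. One tuning-free estimator attains all four terms. We also find the minimax rates for kernel models and for problems without curvature. In the latter, $\sqrt p$ remaining records per deleted record are necessary and sufficient. The main tool is a log-free bound on how well a sample mean can be corrected by small changes of its weights.

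\section{Introduction}
Machine unlearning removes the effect of selected records from a trained model. Retraining does this perfectly, but it needs all the remaining data, which may be too large to process or no longer available. A basic question is therefore how much of the remaining data unlearning requires.

\citet{xie} gave this question a statistical form. The statistician holds the pre-trained estimate, the forget set, and a random subsample of $n$ of the $N_r$ remaining records. For squared loss with a well-conditioned sub-Gaussian design and $p\lesssim\sqrt N$, they showed that the minimax error is $\sqrt{p/N_r}+\min\{\omega_f\delta,1\}\sqrt{p/n}$. Here $\delta$ measures the discrepancy between forget and remaining data. Thus the pre-trained model multiplies the value of each subsampled record by $(\omega_f\delta)^{-2}$. They also proposed an estimator for generic differentiable losses, with an upper bound under smoothness and no lower bound. They named non-smooth problems, such as the Lasso and quantile regression, and nonparametric models as open.

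The gain in their analysis comes from the continuity of gradients. Deletion moves the parameter a little, so each record's gradient changes a little, and a small subsample estimates the average change well. For the hinge or quantile loss, an arbitrarily small move can change every gradient by a constant. It is then unclear whether any gain survives without assumptions on the data. We show that one does, for every convex Lipschitz loss and every data set, and we find its exact order.

\subsection{Related work}
Much of the theory of unlearning asks that the output be indistinguishable from a retrained model \citep{guo,neel,sekhari}. These methods mostly treat smooth losses, and they keep either Hessians or all remaining records. \citet{suri} allow non-smooth penalties. \citet{ullah} treat non-smooth losses with a specially designed training algorithm and full data access. \citet{regehr} determine the utility of certified unlearning for smooth strongly convex losses, up to a condition number. Like \citet{xie}, we study accuracy under limited data access and require no indistinguishability. Our lower bounds apply to certified methods with the same access.

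Limited access is also studied by \citet{radic}, who allow no remaining data, and in the preprint \citet{partial}, which bounds the excess risk in terms of the number of deletions. Closest to our setting, \citet{vru} run stochastic gradient descent on the same corrected gradient as \citet{xie}. For smooth strongly convex losses, their excess risk is proportional to $\omega_f^2/n$ times the cube of the condition number, apart from logarithms and the cost of privacy.

This correction of a subsample gradient is familiar from variance reduction \citep{svrg} and distributed estimation \citep{dane,csl}. Our bound in the smooth regime uses the standard variance estimate of that literature. Distributed quantile regression uses similar corrections under regularity conditions on the noise density \citep{tan}. We make no such assumption.

Our analysis views unlearning as learning with a small optimal loss. Small losses give faster rates under smoothness, but not for non-smooth losses in unbounded dimension \citep{srebro}. Dimension factors like ours appear, with logarithms, in first-order regret bounds for linear losses \citep{abernethy} and in chasing nested convex bodies \citep{bubeck}. The exponent has the same source as in \citet{kim}: the variance of loss increments is linear in the distance. We borrow offset symmetrization from \citet{liang}, repeated truncation from \citet{lyu}, and iterative localization from \citet{fkt}.

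\subsection{Our contributions}
Theorems \ref{thm-upper} and \ref{thm-minimax} give the minimax rate for convex losses with a strongly convex penalty. The bounds match up to universal constants in the sample sizes, dimension, Lipschitz constant, smoothness, curvature and discrepancy. The rate is attained by the generic estimator of \citet{xie}, once that estimator is extended to subgradients. The upper bound holds for each fixed data set, so the forget set may be chosen by inspecting the data, as it is in outlier removal.

Theorem \ref{thm-kernel} gives the minimax rate for non-smooth kernel methods with polynomially decaying eigenvalues. Theorems \ref{thm-loc} and \ref{thm-ball} treat the excess risk, including problems whose curvature comes from the data or is absent. Proposition \ref{prop-limits} marks the limits of the theory. All gain over the obvious baselines can be lost if convexity is dropped, or if a Lasso-type fit is stored without its dual vector.

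\subsection{Organization and notation}
Section \ref{sec2} describes the problem and the estimator. Section \ref{sec3} contains the main results, Section \ref{sec4} treats kernel models, and Section \ref{sec5} treats the excess risk. Section \ref{sec6} discusses what remains open. All proofs are in the supplementary material.

We write $\|\cdot\|$ for the Euclidean or operator norm and $t_+=\max\{t,0\}$. The symbols $c$, $C$, $\lesssim$ and $\asymp$ involve universal positive constants unless stated otherwise. For a positive semi-definite $\Sigma$ and $t>0$, let $d_\Sigma(t)=\tr\{\Sigma(\Sigma+tI)^{-1}\}$. This quantity is increasing and concave in $\Sigma$, and is at most the dimension.

\section{Problem set-up and the unlearning estimate}
\label{sec2}
\subsection{Problem statement}
The data $\calD=\{z_1,\dots,z_N\}$ consist of a forget set $\calD_f$ and a remaining set $\calD_r$, of sizes $N_f,N_r\geq1$. Put $\omega_f=N_f/N$ and $\omega_r=N_r/N$. For a loss $\ell$ and a penalty $R$ on $\R^p$, the pre-trained and retrained estimates are minimizers, assumed to exist,
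\[
\tp\in\argmin_{\bt}\Big\{\frac1N\sum_{z_i\in\calD}\ell(\bt;z_i)+R(\bt)\Big\},\qquad
\trtr\in\argmin_{\bt}\Big\{\frac1{N_r}\sum_{z_i\in\calD_r}\ell(\bt;z_i)+R(\bt)\Big\}.
\]

\begin{condition}[Convex losses]
\label{cond1}
Each $\ell(\cdot;z)$ is convex and $L$-Lipschitz, with a $\beta$-Lipschitz gradient. The value $\beta=\infty$ is allowed and means that no differentiability is assumed. The penalty $R:\R^p\to(-\infty,\infty]$ is closed, proper and $\lambda$-strongly convex, with $\lambda\geq0$.
\end{condition}
This covers the hinge, quantile, Huber and logistic losses with bounded covariates, their multiclass versions, and any convex penalty or constraint. When $\beta=\infty$, terms containing $\beta$ are omitted from all minima.

Optimality of $\tp$ means that there are $\bs_i\in\partial\ell(\tp;z_i)$ and $\bs_0\in\partial R(\tp)$ with
\begin{equation}
\label{eq-kkt}
\frac1N\sum_{i=1}^N\bs_i+\bs_0=0.
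\end{equation}
Let $\widetilde\calD_r$ be a uniformly random subset of $\calD_r$ of size $n$, where $1\leq n\leq N_r$. An \emph{unlearning procedure} is any possibly randomized function of $\tp$, $\bs_0$, and the pairs $(z_i,\bs_i)$ for the records in $\calD_f\cup\widetilde\calD_r$. It may use $R$, the sample sizes and the constants of the problem. If the losses and the penalty are differentiable at $\tp$, the subgradients can be recomputed, and this is exactly the information allowed by \citet{xie}. Otherwise they are the dual solution of the training problem.

Let $\bar\bs_r$, $\bar\bs_f$ and $\tilde\bs_r$ be the averages of the $\bs_i$ over $\calD_r$, $\calD_f$ and $\widetilde\calD_r$. By (\ref{eq-kkt}), the vector $\bar\bs_r=-(\bs_0+\omega_f\bar\bs_f)/\omega_r$ is known. We measure the discrepancy between the two sets by the observable quantities
\[
\hat\delta=\|\bar\bs_r-\bar\bs_f\|\leq2L,\qquad \hat\Delta=\omega_f\hat\delta=\|\bar\bs_r+\bs_0\|.
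\]

\subsection{The estimate and the rationale for its rate}
Define
\begin{equation}
\label{eq-unl}
\tunl=\argmin_{\bt}\Big\{\frac1n\sum_{z_i\in\widetilde\calD_r}\ell(\bt;z_i)+\langle\bar\bs_r-\tilde\bs_r,\bt\rangle+R(\bt)\Big\}.
\end{equation}
For differentiable losses, with $R$ absorbed into each loss, the first-order condition of (\ref{eq-unl}) is the generic estimating equation of \citet{xie}. The estimate requires one convex program on $n$ records and has no tuning parameter.

To see why it works without smoothness, define
\begin{align*}
D_i(\bt)&=\ell(\bt;z_i)-\ell(\tp;z_i)-\langle\bs_i,\bt-\tp\rangle,\\
Q(\bt)&=R(\bt)-R(\tp)+\langle\bar\bs_r,\bt-\tp\rangle.
\end{align*}
Write $P$ and $P_n$ for averages over $\calD_r$ and $\widetilde\calD_r$. Then $F=PD+Q$ is the retraining objective minus its value at $\tp$, while $\tunl$ minimizes $P_nD+Q$. Convexity gives
\begin{equation}
\label{eq-Q}
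D_i\geq0,\qquad Q(\bt)\geq-\hat\Delta\|\bt-\tp\|+\frac\lambda2\|\bt-\tp\|^2 .
\end{equation}
Since $\min F\leq0$, the nonnegative numbers $D_i(\trtr)$ have average at most $\hat\Delta^2/(2\lambda)$.

The following heuristic suggests the rate. An error of length $\zeta$, spread over $p$ directions, changes a typical $D_i$ by about $L\zeta/\sqrt p$. If $D_i(\trtr)$ is much smaller than this, nonnegativity forces $D_i$ to bend, and the record supplies curvature along with its noise. Only the other records act as pure noise. By Markov's inequality their fraction is $q\lesssim\hat\Delta^2\sqrt p/(\lambda L\zeta)$. Solving $\lambda^2\zeta^2=qL^2/n$ gives $(\lambda\zeta)^3\approx L\hat\Delta^2\sqrt p/n$.

\section{Machine unlearning with a strongly convex penalty}
\label{sec3}
\subsection{Convergence analysis}
Define
\begin{equation}
\label{eq-Psi}
\Psi_\lambda(\Delta)=\min\Big\{\Delta^2,\ \frac{\beta\Delta^2}{\lambda n},\ \Big(\frac{L\Delta^2\sqrt p}{n}\Big)^{2/3},\ \frac{L^2}{n}\Big\}.
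\end{equation}
Let $\tE$ denote expectation over the subsample and any randomization, with $\calD_r$ and $\calD_f$ fixed.

\begin{theorem}
\label{thm-upper}
Assume Condition \ref{cond1} with $\lambda>0$. For every data set and every forget set,
\[
\tE\|\tunl-\trtr\|^2\leq \frac{C}{\lambda^2}\,\Psi_\lambda(\hat\Delta).
\]
\end{theorem}

No relation among $p$, $n$ and $N$ is required. The third term of (\ref{eq-Psi}) rests on the next lemma, which may be of separate interest.

\begin{lemma}[Balancing by small changes of weights]
\label{lem-balance}
Let $\bg_1,\dots,\bg_n$ be drawn uniformly, with or without replacement, from a finite population of vectors in $\R^p$ of norm at most $G$. Let $P\bg$ be the population mean and $\Sigma=P\bg\bg^\top$. For $0<\eps\leq1$, put
\[
W_\eps=\min_{\max_i|w_i-1|\leq\eps}\Big\|P\bg-\frac1n\sum_{i=1}^nw_i\bg_i\Big\|.
\]
Then
\[
\E W_\eps^2\leq\frac{CG^2}{\eps^2n^2}\,d_\Sigma\Big(\frac{G^2}{\eps^2n}\Big)\leq\frac{CG^2p}{\eps^2n^2}.
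\]
\end{lemma}
With equal weights the error is of order $n^{-1/2}$. The lemma says that weights in $[1-\eps,1+\eps]$ reduce it to order $\sqrt p/(\eps n)$, whatever the population. Such weights resemble the calibration weights of survey sampling \citep{deville}. The estimator never computes them. They enter only the proof, where reweighting is cheap because the $D_i$ are nonnegative and small on average.

Theorem \ref{thm-upper} tolerates inexact training. Suppose that the left side of (\ref{eq-kkt}) has norm $e$. The computed $\bar\bs_r$ is then wrong by $e/\omega_r$, and $\|\bar\bs_r+\bs_0\|\leq\omega_f\hat\delta+e$. Both effects together add at most $Ce^2/(\omega_r\lambda)^2$ to the bound. For the hinge and quantile losses with data in general position, at most $p$ records lie at a kink. Arbitrary subgradients for these records give $e\leq2Lp/N$. Hence their dual variables need not be stored when $p\lesssim\sqrt{N_r}$.

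\subsection{Minimax optimality}
Now let $\calD_r$ and $\calD_f$ be independent i.i.d.\ samples from distributions $\P_r$ and $\P_f$, and let $R(\bt)=\lambda\|\bt\|^2/2$. The target is
\[
\bt_r=\argmin_{\bt}\{\mathcal L_r(\bt)+R(\bt)\},\qquad \mathcal L_r(\bt)=\E_{\P_r}\{\ell(\bt;z)-\ell(0;z)\}.
\]
The parameter space $\Theta_p(\delta)$ consists of all $(\ell,\P_r,\P_f)$ that satisfy Condition \ref{cond1} and $\E\hat\delta^2\leq\delta^2$. The last requirement is vacuous for $\delta=2L$.

\begin{theorem}
\label{thm-minimax}
Let $p\geq2$, $0<\lambda\leq\beta\leq\infty$ and $L/\sqrt{N_r}\leq\delta\leq2L$. Then
\[
\inf_{\hat\bt}\sup_{\Theta_p(\delta)}\E\|\hat\bt-\bt_r\|^2\asymp\frac1{\lambda^2}\Big\{\frac{L^2}{N_r}+\Psi_\lambda(\omega_f\delta)\Big\},
\]
where the infimum is over all unlearning procedures. The estimate $\tunl$ attains this rate.
\end{theorem}

The lower bound uses only linear functions and hinge functions, smoothed when $\beta<\infty$. All hinges are inactive at $\tp$, so the pre-trained model carries no information about their orientation. Deletion moves the first coordinate and activates them. Their normals are nearly orthogonal to this move. They therefore resist it only slightly, while pushing hard in the other coordinates, and the balance of these pushes must be learned from the subsample. The construction needs at least two dimensions.

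\subsection{Comparison to baseline methods}
The first and last terms of (\ref{eq-Psi}) are the rates of two baselines: keeping $\tp$, and refitting on $\widetilde\calD_r$. The middle terms describe what is gained by combining the two sources of information. Take $\delta\asymp L$. For non-smooth losses, the cube-root term improves on both baselines exactly when
\[
\frac{\sqrt p}{\omega_f}\ll n\ll\frac1{p\,\omega_f^4}.
\]
For smooth losses the gain is a fixed factor that persists as $n$ grows. For non-smooth losses it fades, and it never appears if $\omega_f\gtrsim p^{-1/2}$.

Theorem \ref{thm-minimax} also tells us how much remaining data is needed to match retraining. Let $\omega_f\leq1/2$. If $N_f\lesssim\sqrt N$, then $\tp$ already has the retraining rate. If $N_f\gg\sqrt N$, that rate is attainable if and only if
\begin{equation}
\label{eq-nstar}
n\gtrsim\min\Big\{N,\ \frac{N_f^2}{N}\min\Big(\frac\beta\lambda,\sqrt{pN}\Big)\Big\}.
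\end{equation}
A non-smooth loss thus behaves like a smooth one with condition number $\sqrt{pN}$. For such losses, $n=o(N)$ suffices if and only if $N_f=o(N^{3/4}p^{-1/4})$.

The next result shows that neither $\bs_0$ nor convexity can be dispensed with.

\begin{proposition}
\label{prop-limits}
Let $p=1$, $\lambda>0$, $\delta\leq2L$ and $\Delta=\omega_f\delta\geq4L/\sqrt{N_r}$. In each of the following modifications of the problem, the minimax risk is at least $c\lambda^{-2}\min\{\Delta^2,L^2/n\}$.
\begin{itemize}
\item[(a)] The losses are linear, $R(\theta)=\lambda\theta^2/2+L|\theta|/2$, and $s_0$ is not observed.
\item[(b)] The losses are $L$-Lipschitz and need not be convex, although $\mathcal L_r$ is convex.
\end{itemize}
\end{proposition}
In both cases no procedure improves on the better baseline. Part (a) says that a model with an $\ell_1$ penalty should be stored with its dual vector, which takes $p$ more numbers.

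\section{Kernel models}
\label{sec4}
Lemma \ref{lem-balance} involves only an effective dimension, so it also applies to nonparametric models. Call $\ell$ a \emph{linear prediction loss} if $\ell(\bt;z)=\phi(\langle\bx,\bt\rangle;z)$, where $\phi(\cdot;z)$ is convex and $1$-Lipschitz and the feature vector $\bx=\bx(z)$ has norm at most $L$. Let $\bt$ and $\bx$ lie in an infinite-dimensional separable Hilbert space, with the ridge penalty. This includes kernel support vector machines and kernel quantile regression.

Set $L=1$ and $\beta=\infty$. For $\alpha>1$, let $\Theta^{(\alpha)}(\delta)$ consist of these problems with $\E\hat\delta^2\leq\delta^2$ and with the $j$th largest eigenvalue of $\E_{\P_r}\bx\bx^\top$ at most $j^{-\alpha}$ for every $j$.

\begin{theorem}
\label{thm-kernel}
Let $\lambda>0$, $N_r^{-1/2}\leq\delta\leq2$ and $\Delta=\omega_f\delta$. With constants depending only on $\alpha$,
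\[
\inf_{\hat\bt}\sup_{\Theta^{(\alpha)}(\delta)}\E\|\hat\bt-\bt_r\|^2\asymp\frac1{\lambda^2}\Big[\frac1{N_r}+\min\Big\{\Delta^2,\ \Delta^{\frac{4\alpha-4}{3\alpha-2}}\,n^{-\frac{2\alpha-1}{3\alpha-2}},\ \frac1n\Big\}\Big].
\]
The estimate $\tunl$ attains this rate without knowledge of $\alpha$.
\end{theorem}
As $\alpha\to\infty$, the exponents tend to those of the cube-root regime. As $\alpha\to1$, they tend to those of refitting on the subsample.

\section{Localizing the unlearning estimate}
\label{sec5}
For a non-smooth objective, a small squared parameter error does not imply an equally small excess risk. Moreover, the penalty need not be strongly convex. We handle both issues by applying (\ref{eq-unl}) repeatedly, with growing proximal terms.

The algorithm uses independent uniform draws from $\calD_r$, and $n$ such draws can be simulated from $\widetilde\calD_r$. To do so, draw $n$ independent uniform labels from $\{1,\dots,N_r\}$, and assign distinct random records of $\widetilde\calD_r$ to distinct labels.

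\begin{algorithm}[H]
\textbf{Input}: Center $\bc_0$, weight $\nu>0$, radius $\rho$, and $m$ independent draws from $\calD_r$.

\textbf{Output}: $\bc_J$, where $J=\lfloor\log_2(m+1)\rfloor$.

For $j=1,\dots,J$: let $P_{(j)}$ be the average over $2^{J-j}$ unused draws, put $\nu_j=32^{j-1}\nu$, and compute
\[
\bc_j=\argmin_{\|\bt-\tp\|\leq\rho}\Big\{P_{(j)}D(\bt)+Q(\bt)+\frac{\nu_j}2\|\bt-\bc_{j-1}\|^2\Big\}.
\]
\caption{Localized unlearning}
\label{alg-loc}
\end{algorithm}

For $B>0$, define
\[
\psi_B(\Delta)=\min\Big\{\Delta,\ \sqrt{\frac{\beta B\Delta}{n}},\ \sqrt{\frac{L\Delta\sqrt p}{n}},\ \frac L{\sqrt n}\Big\}.
\]

\begin{theorem}[Excess risk]
\label{thm-loc}
Assume Condition \ref{cond1}, with $\lambda=0$ allowed. In each case below there is an unlearning procedure $\tloc$, built from Algorithm \ref{alg-loc}, that satisfies the stated bound.
\begin{itemize}
\item[(a)] If $F(\bt)-\min F\geq\mu\|\bt-\trtr\|^2/2$ for all $\bt$, with a known $0<\mu\leq\beta$, then
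\[
\tE F(\tloc)-\min F\leq C\mu^{-1}\Psi_\mu(\hat\Delta).
\]
\item[(b)] If the domain of $R$ lies in a ball of radius $B$, then
\[
\tE F(\tloc)-\min F\leq CB\psi_B(\hat\Delta).
\]
\end{itemize}
\end{theorem}
In part (a) the curvature may come from the full remaining data, and the subsample need not have any. By Theorem \ref{thm-minimax}, the bound cannot be improved when $\Psi_\mu$ exceeds a large multiple of $L^2/N_r$. For regression with standardized covariates, $\beta\asymp p$ and $\mu\asymp1$. The smooth term then has the form $p(\omega_f\delta)^2/n$ found by \citet{xie}.

Part (b) is also optimal. Let $\Theta_{p,B}(\delta)$ be defined like $\Theta_p(\delta)$, but for linear prediction losses, with the constraint $\|\bt\|\leq B$ in place of the ridge penalty.

\begin{theorem}[Minimax rate without curvature]
\label{thm-ball}
Let $p\geq2$, $L/\sqrt{N_r}\leq\delta\leq2L$ and $\beta B\geq\omega_f\delta$. For unlearning procedures with values in the ball,
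\[
\inf_{\hat\bt}\sup_{\Theta_{p,B}(\delta)}\Big\{\E\mathcal L_r(\hat\bt)-\min_{\|\bt\|\leq B}\mathcal L_r(\bt)\Big\}\asymp B\Big\{\frac{L}{\sqrt{N_r}}+\psi_B(\omega_f\delta)\Big\}.
\]
\end{theorem}
For $\delta\asymp L$, $\omega_f\leq1/2$ and $N_f\gg\sqrt N$, the counterpart of (\ref{eq-nstar}) is
\[
n\gtrsim\min\big\{N,\ N_f\min(\beta B/L,\sqrt p)\big\}.
\]
Without curvature or smoothness, each deleted record costs $\sqrt p$ remaining ones.

\section{Discussion}
\label{sec6}
Convexity alone makes a pre-trained model useful for unlearning. Its value is described by (\ref{eq-Psi}), and for strongly convex penalties the estimate (\ref{eq-unl}) extracts all of it, up to a constant.

Our rates are worst-case over distributions, and assumptions such as a bounded noise density can give faster ones. The guarantees concern accuracy and do not certify privacy. We have not optimized the constants or run experiments. Deep networks remain open. Proposition \ref{prop-limits}(b), whose construction uses a single rectified linear unit, shows that Lipschitz continuity alone will not be enough for them.

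\clearpage
\appendix
\begin{center}{\large\bfseries Supplementary Material}\end{center}

\section{Proofs of the upper bounds}
\subsection{Proof of Lemma \ref{lem-balance}}
We first bound the distance from a Gaussian combination of vectors to the set of their combinations with small coefficients. We use Gaussian concentration \citep[Theorem 5.6]{blm}: if $Z$ is a $\sqrt h$-Lipschitz function of a standard Gaussian vector and $\E Z=0$, then $\P(|Z|>t)\leq2e^{-t^2/(2h)}$.

\begin{lemma}
\label{lem-zono}
Let $X\in\R^{n\times p}$ have rows of norm at most $G$, and let $\bgam\sim N(0,I_n)$. For $\eta>0$ and $\tau=G^2/\eta^2$,
\[
\E\min_{\|\bw\|_\infty\leq\eta}\|X^\top(\bgam-\bw)\|^2\leq C\tau\,d_{X^\top X}(\tau).
\]
\end{lemma}
\begin{proof}
Write $d=d_{X^\top X}(\tau)$. For $j\geq1$, put
\[
\tau_j=8^j\tau,\qquad\eta_j=2^{-j}\eta,\qquad H_j=X(X^\top X+\tau_jI)^{-1}X^\top.
\]
Start from $\by_0=\bgam$. Let $\bw_j$ be $H_j\by_{j-1}$ with each coordinate clipped to $[-\eta_j,\eta_j]$, and let $\by_j=H_j\by_{j-1}-\bw_j$. For every $J$, we have $\|\sum_{j\leq J}\bw_j\|_\infty\leq\eta$ and
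\begin{equation}
\label{eq-tele}
\bgam-\sum_{j=1}^J\bw_j=\sum_{j=1}^J(I-H_j)\by_{j-1}+\by_J.
\end{equation}

Soft thresholding is odd and $1$-Lipschitz, and $0\preceq H_j\preceq I$. By induction, each $\by_j$ is an odd $1$-Lipschitz function of $\bgam$. Let $h_{ji}=(H_j)_{ii}$. The coordinate $Z=(H_j\by_{j-1})_i$ has mean zero. It is $\sqrt{h_{ji}}$-Lipschitz in $\bgam$, because $(H_j^2)_{ii}\leq h_{ji}$. Also $h_{ji}\leq G^2/\tau_j=8^{-j}\eta^2$. Hence
\[
\E(|Z|-\eta_j)_+^2\leq\int_0^\infty4t\exp\Big\{-\frac{t^2+\eta_j^2}{2h_{ji}}\Big\}dt\leq4h_{ji}\exp(-2^{j-1}).
\]
Since $\sum_ih_{ji}=d_{X^\top X}(\tau_j)\leq d$, it follows that $\E\|\by_j\|^2\leq4d\exp(-2^{j-1})$ for $j\geq1$.

A singular value $s$ of $X$ gives the singular value $s\tau_j/(s^2+\tau_j)$ of $X^\top(I-H_j)$. Therefore
\[
\|X^\top(I-H_j)\|\leq\frac{\sqrt{\tau_j}}2,\qquad
\E\|X^\top(I-H_1)\bgam\|^2=\sum_s\frac{s^2\tau_1^2}{(s^2+\tau_1)^2}\leq\tau_1d.
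\]
Apply $X^\top$ to (\ref{eq-tele}), use Minkowski's inequality, and let $J\to\infty$. The square root of the expectation in the lemma is at most
\[
\sqrt{\tau d}\,\Big\{\sqrt8+\sum_{j\geq1}8^{(j+1)/2}\exp(-2^{j-2})\Big\},
\]
and the series converges.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem-balance}]
Write $t=\langle\bg,\bv\rangle$ and $t_i=\langle\bg_i,\bv\rangle$. The minimax theorem for bilinear functions gives
\begin{equation}
\label{eq-dual}
W_\eps=\max_{\|\bv\|\leq1}\{(P-P_n)t-\eps P_n|t|\}.
\end{equation}
Put $\varphi(t)=t+\eps|t|/2$. By positive homogeneity,
\begin{equation}
\label{eq-W2}
\frac12W_\eps^2=\sup_{\bv\in\R^p}\Big\{(P-P_n)\varphi(t)-\frac\eps2(P+P_n)|t|-\frac12\|\bv\|^2\Big\}.
\end{equation}

The right side is convex in $P_n$, so it suffices to treat sampling with replacement, as in \citet{hoeffding}. Indeed, draw $n$ indices with replacement, and add random new indices until $n$ distinct ones are present. The resulting set is uniform. Given this set, the expected empirical measure of the original draws is uniform on it, by symmetry. Jensen's inequality gives the reduction.

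Replace $P$ in (\ref{eq-W2}) by the average over an independent copy of the sample, which can only increase the expectation. Swap each $\bg_i$ with its copy according to an independent random sign $\xi_i$. The term containing $|t|$ is unchanged by the swaps. Splitting the supremum into two halves with equal distributions gives
\[
\frac12\E W_\eps^2\leq2\,\E\sup_{\bv}\Big\{\frac1n\sum_i\Big(\xi_i\varphi(t_i)-\frac\eps2|t_i|\Big)-\frac14\|\bv\|^2\Big\}.
\]

The function $\varphi$ is $K$-Lipschitz for $K=2\sqrt{2/\pi}>3/2$. For any function $A$, writing $t_i'=\langle\bg_i,\bv'\rangle$, the usual contraction step reads
\begin{align*}
\E_{\xi_i}\sup_{\bv}\{A(\bv)+\xi_i\varphi(t_i)\}
&\leq\frac12\sup_{\bv,\bv'}\{A(\bv)+A(\bv')+K|t_i-t_i'|\}\\
&=\E_{\xi_i}\sup_{\bv}\{A(\bv)+K\xi_it_i\}.
\end{align*}
Apply it for each $i$. For standard Gaussian $\gamma_i$ with sign $\xi_i$, we have $K\xi_i=\E(2\gamma_i\mid\xi_i)$. By Jensen's inequality,
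\[
\frac12\E W_\eps^2\leq2\,\E\sup_{\bv}\Big\{\frac2n\sum_i\Big(\gamma_it_i-\frac\eps4|t_i|\Big)-\frac14\|\bv\|^2\Big\}
\leq\frac8{n^2}\,\E\min_{\|\bw\|_\infty\leq\eps/4}\|X^\top(\bgam-\bw)\|^2,
\]
where $X$ has rows $\bg_i^\top$. The last step uses $w_it_i\leq\eps|t_i|/4$. Apply Lemma \ref{lem-zono} conditionally on $X$, with $\tau=16G^2/\eps^2$. Concavity gives $\E d_{X^\top X}(\tau)\leq d_\Sigma(\tau/n)\leq d_\Sigma(G^2/(\eps^2n))$, which completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm-upper}}
The next lemma is stated so that it also applies to each stage of Algorithm \ref{alg-loc}. Sampling may be with or without replacement.

\begin{lemma}
\label{lem-step}
Let $Q'$ be closed, proper and $\nu$-strongly convex, with $\nu>0$ and $Q'\geq-\Lambda$. Let $\bt^*$ minimize $PD+Q'$, let $\hat\bt$ minimize $P_nD+Q'$, and put $M=\Lambda+\min(PD+Q')$. Choose $\bg_i\in\partial D_i(\bt^*)$ with $-P\bg\in\partial Q'(\bt^*)$, and define $W_\eps$ from these vectors. For $0\leq\eps\leq1$,
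\begin{equation}
\label{eq-step}
\nu\,\tE\|\hat\bt-\bt^*\|^2\leq4\eps M+\tE W_\eps^2/\nu.
\end{equation}
Moreover, $\|\bg_i\|\leq2L$, $\|\hat\bt-\bt^*\|\leq W_0/\nu$ and $\tE W_0^2\leq\min\{4L^2,2\beta M\}/n$.
\end{lemma}
\begin{proof}
The $D_i$ are finite and convex, so the $\bg_i$ exist by the sum rule for subdifferentials. Put $\bv=\hat\bt-\bt^*$, $a_i=D_i(\bt^*)$ and $t_i=\langle\bg_i,\bv\rangle$. The bound $Q'\geq-\Lambda$ and the optimality of $\hat\bt$ give
\begin{equation}
\label{eq-small}
Pa\leq M,\qquad\tE P_nD(\hat\bt)\leq\Lambda+\tE\{P_na+Q'(\bt^*)\}=M.
\end{equation}
Strong convexity gives
\[
P_nD(\hat\bt)+Q'(\hat\bt)+\frac\nu2\|\bv\|^2\leq P_na+Q'(\bt^*),\qquad
Q'(\bt^*)-Pt+\frac\nu2\|\bv\|^2\leq Q'(\hat\bt).
\]
Adding these inequalities yields $\nu\|\bv\|^2\leq P_na+Pt-P_nD(\hat\bt)$.

Now use nonnegativity. We have $D_i(\hat\bt)\geq(a_i+t_i)_+$, and $(1+\eps)y_+\geq y+\eps|y|$ for every real $y$. Thus
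\[
(1+\eps)D_i(\hat\bt)\geq(1-\eps)a_i+t_i+\eps|t_i|.
\]
Substituting this bound and using (\ref{eq-dual}),
\begin{align*}
\nu\|\bv\|^2&\leq(P-P_n)t-\eps P_n|t|+\eps\{P_na+P_nD(\hat\bt)\}\\
&\leq W_\eps\|\bv\|+\eps\{P_na+P_nD(\hat\bt)\}.
\end{align*}
Since $W_\eps\|\bv\|\leq\nu\|\bv\|^2/2+W_\eps^2/(2\nu)$, taking expectations and using (\ref{eq-small}) proves (\ref{eq-step}). Setting $\eps=0$ gives $\|\bv\|\leq W_0/\nu$.

Finally, $\tE W_0^2\leq P\|\bg\|^2/n$. Each $D_i$ is $2L$-Lipschitz, so $\|\bg_i\|\leq2L$. If $\beta<\infty$, then $0\leq D_i(\bt^*-\bg_i/\beta)\leq a_i-\|\bg_i\|^2/(2\beta)$. Hence $P\|\bg\|^2\leq2\beta M$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-upper}]
The vector $\bar\bs_r+\bs_0$ is a subgradient at $\tp$ of both $PD+Q$ and $P_nD+Q$. Both minimizers therefore lie within $\hat\Delta/\lambda$ of $\tp$. This gives the first term of (\ref{eq-Psi}) and settles the case $\hat\Delta=0$.

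Apply Lemma \ref{lem-step} with $Q'=Q$, $\nu=\lambda$ and $\Lambda=\hat\Delta^2/(2\lambda)$. This is allowed by (\ref{eq-Q}), and $M\leq\Lambda$ because $\min F\leq0$. The choice $\eps=0$ gives the second and fourth terms. For $0<\eps\leq1$, Lemma \ref{lem-balance} gives
\begin{equation}
\label{eq-eff}
\lambda^2\,\tE\|\tunl-\trtr\|^2\leq2\eps\hat\Delta^2+\frac{CL^2}{\eps^2n^2}\,d_\Sigma\Big(\frac{4L^2}{\eps^2n}\Big),\qquad\Sigma=P\bg\bg^\top.
\end{equation}
Bound $d_\Sigma$ by $p$ and consider $\eps=\{L\sqrt p/(n\hat\Delta)\}^{2/3}$. If $\eps\leq1$, then (\ref{eq-eff}) gives the third term. Otherwise the third term exceeds the first.
\end{proof}

\subsection{Proof of Theorem \ref{thm-loc}}
We may assume $\hat\Delta>0$, since otherwise $\tp$ minimizes $F$. Put $\Lambda=\hat\Delta\rho$ and
\[
\Gamma(\nu,m)=\min\Big\{\Lambda,\ \frac{\beta\Lambda}{\nu m},\ \Big(\frac{\Lambda^2L^2p}{\nu m^2}\Big)^{1/3},\ \frac{L^2}{\nu m}\Big\}.
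\]
A \emph{run} returns $\tp$ if $\Gamma(\nu,m)=\Lambda$, and otherwise returns the output of Algorithm \ref{alg-loc}.

\begin{lemma}
\label{lem-run}
If $\|\trtr-\tp\|\leq\rho$, then the output $\hat\bt$ of a run satisfies, for a universal constant $C_0$,
\[
\tE F(\hat\bt)-\min F\leq C_0\{\nu\|\bc_0-\trtr\|^2+\Gamma(\nu,m)\}.
\]
\end{lemma}
\begin{proof}
Restrict $Q$ and $F$ to the ball of radius $\rho$ around $\tp$. Then $Q\geq-\Lambda$ and $-\Lambda\leq\min F\leq0=F(\tp)$. This settles the case $\Gamma=\Lambda$. Otherwise, according as the second, third or fourth term attains $\Gamma$, let $(\eps,b)$ be
\[
\Big(\frac\beta{\nu m},\,0\Big),\qquad\Big(\frac\Gamma\Lambda,\,\frac{L^2p}{\nu\eps^2m^2}\Big),\qquad\Big(0,\,\frac{L^2}{\nu m}\Big).
\]
In each case $\eps\leq1$ and $\eps\Lambda+b\leq2\Gamma$.

Let $F_j=F+\nu_j\|\cdot-\bc_{j-1}\|^2/2$, with minimizer $\bt_j^*$. Put $\bv_j=\bc_j-\bt_j^*$ and $M_j=\Lambda+\tE\min F_j$ for $j\leq J$, and put $M_{J+1}=\Lambda+\tE F(\bc_J)$. We claim that
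\begin{equation}
\label{eq-rec}
M_{j+1}\leq M_j+C2^{-j}(\eps M_j+b),\qquad1\leq j\leq J.
\end{equation}

For $j<J$, evaluating $F_{j+1}$ at $\bt_j^*$ gives $\min F_{j+1}\leq\min F_j+16\nu_j\|\bv_j\|^2$. Stage $j$ uses at least $m2^{-j-1}$ draws. Apply Lemma \ref{lem-step} conditionally on the earlier stages. In the first and third cases use its bound on $W_0$. In the second, use (\ref{eq-step}) and Lemma \ref{lem-balance} with the parameter $2^{-j}\eps$. Since $\nu_j=32^{j-1}\nu$, each case gives $\nu_j\tE\|\bv_j\|^2\leq C2^{-j}(\eps M_j+b)$, as required.

For $j=J$, the optimality of $\bc_J$ gives
\[
F(\bc_J)-\min F_J\leq(P-P_{(J)})\{D(\bc_J)-D(\bt_J^*)\}.
\]
With the notation of Lemma \ref{lem-step}, the remainder $D_i(\bc_J)-D_i(\bt_J^*)-\langle\bg_i,\bv_J\rangle$ lies between $0$ and $\min\{4L\|\bv_J\|,\beta\|\bv_J\|^2/2\}$. Also $\nu_J\|\bv_J\|\leq W_0\leq4L$. Therefore
\[
F(\bc_J)-\min F_J\leq\min\Big\{\frac{32L^2}{\nu_J},\ \Big(1+\frac\beta{2\nu_J}\Big)\frac{W_0^2}{\nu_J}\Big\}.
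\]
Recall that $2^J>m/2$. In the second and third cases, the first bound is at most $C2^{-J}b$. In the first case, $\beta\leq\nu m\leq C\nu_J$, so the second bound has expectation at most $C\beta M_J/\nu_J\leq C'2^{-J}\eps M_J$. This proves (\ref{eq-rec}).

Iteration gives $M_{J+1}\leq e^{C\eps}(M_1+Cb)$. Finally, use $M_1\leq\Lambda+\min F+\nu\|\bc_0-\trtr\|^2/2$ and $0\leq\Lambda+\min F\leq\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-loc}]
For (b), make one run with $m=n$, $\bc_0=\tp$, $\rho=2B$ and $\nu=\psi_B(\hat\Delta)/B$. Whichever term attains $\psi_B(\hat\Delta)$, the corresponding term of $\Gamma(\nu,n)$ is at most $CB\psi_B(\hat\Delta)$. Lemma \ref{lem-run} gives the result.

For (a), the growth condition and (\ref{eq-Q}) give $\mu\|\tp-\trtr\|^2/2\leq-\min F\leq\hat\Delta\|\tp-\trtr\|$. We may thus take $\rho=2\hat\Delta/\mu$. Put $\nu=\mu/(8C_0)$ and $K=\lfloor\log_2(n+1)\rfloor$. Make $K$ runs, the $k$th with $2^{k-1}$ new draws. Center the first at $\tp$ and each later one at the preceding output.

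The expected excess risks $e_k$ satisfy $e_0\leq\Lambda$ and $e_k\leq e_{k-1}/4+C_0\Gamma(\nu,2^{k-1})$. Since $\Gamma(\nu,m/2)\leq2\Gamma(\nu,m)$, we get $e_K\lesssim\Lambda/n^2+\Gamma(\nu,n)$. Both terms are at most $C\mu^{-1}\Psi_\mu(\hat\Delta)$. For the first, use $\beta\geq\mu$ and $\hat\Delta\leq2L$.
\end{proof}

\section{Proofs of minimax optimality}
\subsection{The lower-bound construction}
Throughout this section, $\Delta=\omega_f\delta$ and $\delta\leq2L$. Coordinates are indexed from $0$.

\begin{lemma}
\label{lem-hard}
Let $k$ be an integer with $1\leq k\leq\min\{p-1,n\}$, and let $\mu>0$ and $0<\zeta\leq\rho$. Put $h=\zeta/\sqrt k$, $\Lambda=\Delta\rho$ and $V=8n\mu^2\zeta^2$. Suppose that
\begin{equation}
\label{eq-cond}
\mu\rho\leq\frac\Delta{100},\qquad V\leq\frac1{100}\min\Big\{L^2,\ \beta\Lambda,\ \beta^2\rho^2,\ \frac{L\Lambda}h\Big\}.
\end{equation}
Let $R$ be a ridge penalty or the indicator of a centered ball. Then there are problems indexed by $\sigma\in\{-1,1\}^k$, with linear prediction losses satisfying Condition \ref{cond1} and with $\hat\delta\leq\delta$, that have the following properties.
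\begin{itemize}
\item[(i)] The point $\bt^\sigma=\rho\be_0+h\sum_{j=1}^k\sigma_j\be_j$ satisfies $-\mu\bt^\sigma\in\partial\mathcal L_r(\bt^\sigma)$.
\item[(ii)] Every unlearning procedure has $\max_\sigma\E_\sigma\|\hat\bt-\bt^\sigma\|^2\geq\zeta^2/4$.
\item[(iii)] The matrix $\E_{\P_r}\bx\bx^\top$ has rank at most $k+1$, and its second largest eigenvalue is at most $V/k$.
\end{itemize}
\end{lemma}
\begin{proof}
\textbf{Part 1. The distributions.} Define
\begin{gather*}
b=\max\Big\{\sqrt{2V},\frac{20Vh}\Lambda\Big\},\qquad q=\frac V{b^2},\qquad\eta=\frac{\mu\zeta b\sqrt k}V,\\
w=\frac{5b^2}\beta,\qquad m=bh+w,\qquad u=\frac{\mu\rho+qm/\rho}{1-q}.
\end{gather*}
Clearly $q\leq1/2$. By (\ref{eq-cond}) and $h\leq\rho$, we have $b\leq\min\{L,\beta\rho\}/5$, and hence $m/\rho\leq2b$. Moreover,
\[
\eta=\max\Big\{\frac12\sqrt{\frac kn},\frac{20\mu\zeta^2}\Lambda\Big\}\leq\frac12,\qquad qm=\frac{Vh}b+\frac{5V}\beta\leq\frac\Lambda{10},\qquad u\leq\frac\Delta4.
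\]

Let $\phi_w(t)=\int_0^t\min\{s_+/w,1\}\,ds$, with $\phi_0(t)=t_+$. Each remaining record is generated as follows.
\begin{itemize}
\item With probability $1-q$, its loss is $-u\theta_0$.
\item With probability $q$, draw $j$ uniformly from $\{1,\dots,k\}$ and a sign $\xi$ with mean $-\eta\sigma_j$. Its loss is the hinge $\phi_w(\langle\bx,\bt\rangle)$, where $\bx=(m/\rho)\be_0+\xi b\be_j$.
\end{itemize}
Every forget record has loss $2u(N_r/N_f)\theta_0$.

The hinge features have $\|\bx\|^2\leq5b^2$, so the hinges are $L$-Lipschitz and $\beta$-smooth. The linear losses have slopes of size at most $2u/\omega_f\leq\delta/2\leq L$. Thus Condition \ref{cond1} holds. The features lie in the span of $\be_0,\dots,\be_k$, and the block of $\E_{\P_r}\bx\bx^\top$ on coordinates $1,\dots,k$ is $(V/k)I_k$. Eigenvalue interlacing gives (iii).

\textbf{Part 2. The target.} At $\bt^\sigma$, each hinge has argument at least $m-bh=w$. There, $1$ is a subgradient of $\phi_w$. The resulting subgradient of $\mathcal L_r$ has coordinate $0$ equal to $qm/\rho-(1-q)u=-\mu\rho$. Its coordinate $j$ equals $-qb\eta\sigma_j/k=-\mu h\sigma_j$. This proves (i).

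\textbf{Part 3. The pre-trained model.} Let $K\leq N_r$ be the number of linear losses in $\calD_r$. Without the hinges, the pre-training objective is
\[
\frac{(2N_r-K)u}N\theta_0+R(\bt).
\]
Its unique minimizer is a negative multiple of $\be_0$. All hinges are nonnegative and vanish near this point, so this point is $\tp$. Every loss is differentiable there. In particular,
\[
\hat\delta\leq u+2uN_r/N_f\leq2u/\omega_f\leq\delta.
\]
Both $\tp$ and $\bs_0$ are functions of $K$, and each $\bs_i$ is a function of its own record. Given $\widetilde\calD_r$, the count $K$ is a known integer plus a $\mathrm{Binomial}(N_r-n,1-q)$ variable. This conditional law does not depend on $\sigma$. Hence $\widetilde\calD_r$ is sufficient for $\sigma$.

\textbf{Part 4. Testing.} Suppose that $\sigma$ and $\sigma'$ differ in one coordinate. The Kullback--Leibler divergence between the two laws of $\widetilde\calD_r$ is
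\[
\frac{nq}k\,\eta\log\frac{1+\eta}{1-\eta}\leq\frac{4nq\eta^2}k=\frac{4n\mu^2\zeta^2}V=\frac12.
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. We conclude as in Assouad's lemma. Under a uniform $\sigma$, the sign of $\hat\theta_j$ differs from $\sigma_j$ with probability at least $1/4$. Each such error contributes at least $h^2$ to the squared distance. Summing over $j$ proves (ii).
\end{proof}

\subsection{Proofs of Theorems \ref{thm-minimax}, \ref{thm-kernel} and \ref{thm-ball}}
We first treat the lower bounds involving $N_r$, which are standard. Take zero forget losses and remaining losses $L\xi\theta_0/2$, where the sign $\xi$ has mean $\pm1/(4\sqrt{N_r})$. Then $\E\hat\delta^2\leq L^2/N_r\leq\delta^2$. The two laws of the full data have Kullback--Leibler divergence at most $1/4$. Under the ridge penalty, the two targets are $L/(4\lambda\sqrt{N_r})$ apart. Under the ball constraint, the wrong sign of $\theta_0$ costs excess risk at least $LB/(8\sqrt{N_r})$. Le Cam's two-point argument gives the lower bounds $cL^2/(\lambda^2N_r)$ and $cLB/\sqrt{N_r}$. In each theorem it remains to prove the upper bound and the other term of the lower bound.

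\begin{proof}[Proof of Theorem \ref{thm-minimax}]
Replacing one remaining record moves $\trtr$ by at most $2L/(\lambda N_r)$. By the usual stability argument \citep{shalev}, its expected excess penalized population risk is at most $2L^2/(\lambda N_r)$. Hence
\begin{equation}
\label{eq-oracle}
\E\|\trtr-\bt_r\|^2\leq\frac{4L^2}{\lambda^2N_r}.
\end{equation}
The function $\Psi_\lambda(\Delta)$ is nondecreasing and concave in $\Delta^2$. Theorem \ref{thm-upper}, Jensen's inequality and (\ref{eq-oracle}) give the upper bound.

For the lower bound, write $\Psi=\Psi_\lambda(\Delta)$. In Lemma \ref{lem-hard}, take
\begin{equation}
\label{eq-choice}
\mu=\lambda,\qquad\rho=\frac\Delta{100\lambda},\qquad\zeta^2=\frac{c_1\Psi}{\lambda^2},
\end{equation}
and $k=\min\{p-1,n\}$. Then $V=8c_1n\Psi$. We have
\begin{equation}
\label{eq-k}
\Psi^{3/2}\leq\sqrt2\,L\Delta^2\sqrt k/n.
\end{equation}
For $k=p-1$, this follows from the third term of (\ref{eq-Psi}). For $k=n$, it follows by multiplying $\Psi\leq\Delta^2$ and $\Psi^{1/2}\leq L/\sqrt n$.

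Let $c_1$ be a small universal constant. Then (\ref{eq-k}) gives $V\leq L\Lambda/(100h)$. The other three terms of (\ref{eq-Psi}), together with $\beta\geq\lambda$, give $\zeta\leq\rho$ and the rest of (\ref{eq-cond}). Property (i) shows that $\bt_r=\bt^\sigma$, and property (ii) gives the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-kernel}]
Let $\Psi$ be the minimum in the statement. Given the data, $\tp$, $\trtr$ and $\tunl$ lie in the finite-dimensional span of the features. Hence Theorem \ref{thm-upper} and (\ref{eq-eff}) apply, and the former gives the terms $\Delta^2$ and $1/n$.

In (\ref{eq-eff}), each $\bg_i$ is $\bx_i$ times a scalar of size at most $2$. So $\Sigma\preceq4P\bx\bx^\top$. For a deterministic $\eps$, monotonicity and concavity give
\[
\E\,d_\Sigma\Big(\frac4{\eps^2n}\Big)\leq\sum_{j\geq1}\frac1{1+j^\alpha/(\eps^2n)}\leq C_\alpha(\eps^2n)^{1/\alpha}.
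\]
The two terms of (\ref{eq-eff}) balance at $\eps=(\Delta^2n^{2-1/\alpha})^{-\alpha/(3\alpha-2)}$, and $\eps\Delta^2$ is the middle term of $\Psi$. If this $\eps$ exceeds $1$, the first term of $\Psi$ is smaller. Together with (\ref{eq-oracle}), which holds in Hilbert space, this proves the upper bound.

For the lower bound, use (\ref{eq-choice}) with $k=\min\{\lfloor k_0\rfloor,n\}$, where $k_0=(n\Psi)^{-1/(\alpha-1)}\geq1$. The bound of $\Psi$ by its middle term is equivalent to $\Psi^{3/2}\leq\Delta^2\sqrt{k_0}/n$. Thus (\ref{eq-k}) holds, and Lemma \ref{lem-hard} applies as before. Moreover,
\[
V/k=8c_1k_0^{1-\alpha}/k\leq8c_1k^{-\alpha}\leq(k+1)^{-\alpha}
\]
if $c_1\leq2^{-\alpha}/8$. The largest eigenvalue is at most $L^2=1$. By property (iii), the constructed problems belong to $\Theta^{(\alpha)}(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-ball}]
For linear prediction losses, the standard Rademacher bound \citep{bartlett} is
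\[
\E\sup_{\|\bt\|\leq B}\big|P\{\ell(\bt;z)-\ell(0;z)\}-\mathcal L_r(\bt)\big|\leq\frac{CLB}{\sqrt{N_r}}.
\]
The upper bound follows from this, Theorem \ref{thm-loc}(b), and the concavity of $\psi_B(\Delta)$ in $\Delta^2$.

For the lower bound, write $\psi=\psi_B(\Delta)$. Take $k=\min\{p-1,n\}$, $\rho=\zeta=B/\sqrt2$ and $\mu=c_1\psi/B$, so that $V=4c_1^2n\psi^2$. As in (\ref{eq-k}), we have $\psi^2\leq\sqrt2L\Delta\sqrt k/n$. This bound, the definition of $\psi$ and $\beta B\geq\Delta$ give (\ref{eq-cond}) for a small universal $c_1$.

Since $\|\bt^\sigma\|=B$, property (i) shows that every $\bt$ in the ball satisfies
\[
\mathcal L_r(\bt)-\mathcal L_r(\bt^\sigma)\geq\mu\langle\bt^\sigma,\bt^\sigma-\bt\rangle\geq\frac\mu2\|\bt-\bt^\sigma\|^2.
\]
By property (ii), the minimax excess risk is at least $\mu\zeta^2/8=c_1B\psi/16$.
\end{proof}

\subsection{Proof of Proposition \ref{prop-limits}}
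\begin{proof}
Put $t=\min\{\Delta,L/\sqrt n\}/8$. Let each remaining record be a variable $\xi\in\{-L/2,L/2\}$ with mean $\kappa\in\{0,t\}$. The two laws of the subsample have Kullback--Leibler divergence at most $4nt^2/L^2\leq1/16$. Their total variation distance is therefore at most $1/4$.

Let $\bar\xi$ be the average over $\calD_r$, and let $\mathcal E=\{|\bar\xi|<\Delta/2\}$. Under both hypotheses, Chebyshev's inequality gives $\P(\mathcal E^c)\leq1/9$. Also $(\E\bar\xi^2)^{1/2}\leq\Delta/4$.

For (a), use the remaining loss $-(L/2+\xi)\theta$ and the forget loss $-(L-\delta)\theta/2$. The average training loss is $-(L/2+\omega_r\bar\xi-\Delta/2)\theta$. On $\mathcal E$ its slope has size at most $L/2$, so $\hat\theta_p=0$. The target is $\theta_r=\kappa/\lambda$.

For (b), use the remaining loss $-\Delta\theta/4+\xi\theta_+$ and the forget loss $\omega_r\delta\theta/2$. The pre-training objective is $\lambda\theta^2/2+\omega_r(\Delta\theta/4+\bar\xi\theta_+)$. It is never minimized at $0$, so the derivatives in (\ref{eq-kkt}) exist. On $\mathcal E$, its unique global minimizer is $-\omega_r\Delta/(4\lambda)$, where no derivative depends on $\xi$. The risk $\mathcal L_r$ is convex because $\kappa\geq0$, and $\theta_r=(\Delta/4-\kappa)/\lambda$.

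In both cases the losses are $L$-Lipschitz and $\hat\delta\leq\delta/2+|\bar\xi|$, so $\E\hat\delta^2\leq\delta^2$. On $\mathcal E$, everything observed is a fixed function of the subsample. The two laws of the observations thus have total variation distance at most $1/4+2/9<1/2$. The targets differ by $t/\lambda$, and Le Cam's two-point argument completes the proof.
\end{proof}

\end{document}
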